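# A CUTOFF THEOREM FOR THE INNER STEPS OF THE NEWTON-HSS METHOD ON A CONVECTION-DOMINATED MODEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-local convergence theorems for the Newton-HSS method prescribe a number of inner steps that is computed from the norm of one HSS step. We determine how many steps are really needed for the usual test problem, the centered difference convection-diffusion equation with constant convection on an $N\times N$ grid. The shift $\alpha$ and two positive mesh Reynolds numbers, with maximum $r$, are fixed as $N\to\infty$, and the nonlinear term has growth exponent less than four. We prove that high powers of the HSS iteration matrix are close in norm to translated Gaussian kernels. It follows that the worst-case number of inner steps for a fixed tolerance $\eta$ is
$$\frac{\alpha}{4r}\Big(N+s_\eta\sqrt{N/r}\Big)+o(\sqrt N),$$
where $s_\eta$ is determined by an explicit Hankel operator. For large $N$ and data bounded in the maximum norm, the Newton-HSS method converges with arbitrary inner step counts, and its worst-case error follows the same law in the total number of inner steps.

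## 1. Introduction

Consider a large sparse nonlinear system
$$F(x)=0 \tag{1}$$
with a non-Hermitian Jacobian matrix. Each step of Newton's method requires the solution of
$$F'(x_k)d=-F(x_k). \tag{2}$$
The Newton-HSS method of Bai and Guo [3] replaces this solve by $l_k$ steps of the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2]. If the Hermitian part is positive definite, the HSS iteration with shift $\alpha>0$ contracts a weighted norm by the factor
$$\sigma(\alpha)=\max_\lambda\Big|\frac{\alpha-\lambda}{\alpha+\lambda}\Big|,$$
where $\lambda$ runs over the eigenvalues of that part [2].

Local convergence of the Newton-HSS method was proved in [3]. Guo and Duff [12] gave a semi-local theorem, whose criterion was corrected by Argyros, George and Magreñán [1]. Zhong, Chen and Guo [14] treated the center Lipschitz condition with $L$-average. They assume that the inner iteration matrix at $x_0$ has norm $\theta<1$, and for the inner tolerance $\eta$ they require more than $\ln\eta/\ln\theta$ inner steps. They also evaluate their threshold $l_*$ for a convection-diffusion equation with $N=30,40,50$ and $\eta=0.1$. The values lie between 2347 and 79278.

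These tables suggest a question: **what is the true value of $l_*$ for that equation?** We answer it with a two-term asymptotic formula, for a fixed shift and fixed positive mesh Reynolds numbers. In this regime the estimates based on $\theta$ or $\sigma(\alpha)$ are at least of order $N^2\ln(1/\eta)$. For the shift used in [14], the true value is $N/4+O(\sqrt N)$ for every fixed $\eta\in(0,1)$. After an initial transient, the worst-case reduction factor stays near one, and it then falls to zero within a window of order $\sqrt N$. In the theory of Markov chains this is called a cutoff [8]. We find its position, its window and its limiting shape.

Related effects are known. The experiments in [2] show that HSS can be much faster than $\sigma(\alpha)$ predicts when convection is strong, and preconditioned HSS for convection-diffusion is analyzed in [5]. An initial period of slow convergence was studied for relaxation methods by Elman and Chernesky [10], and for GMRES by Ernst [11] and by Liesen and Strakoš [13]. Ernst relates it to transport along the streamlines. Gaussian limits and bounds for powers of difference operators are known on the line [9] and on the half-line [6]. To our knowledge, neither a cutoff nor its shape has been established for HSS or Newton-HSS. The difficulty is that the two parts of the splitting do not commute on a bounded grid, so Fourier analysis alone does not apply. We borrow exponential weights from Davies [7], and a classical estimate for averaged operators [4].

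Section 2 describes the method and the model problem. Section 3 contains four lemmas and the three main theorems. Section 4 applies them to the example of [14], and Section 5 concludes.

## 2. Newton-HSS iteration and the model problem

Let $H(x)$ and $S(x)$ be the Hermitian and skew-Hermitian parts of $F'(x)$.

**Algorithm 2.1. Newton-HSS [3]**

1. Choose $x_0$, a shift $\alpha>0$ and positive integers $l_0,l_1,\dots$.
2. For $k=0,1,\dots$, start from $d_{k,0}=0$ and solve, for $l=0,\dots,l_k-1$,
$$\begin{aligned}(\alpha I+H(x_k))d_{k,l+1/2}&=(\alpha I-S(x_k))d_{k,l}-F(x_k),\\ (\alpha I+S(x_k))d_{k,l+1}&=(\alpha I-H(x_k))d_{k,l+1/2}-F(x_k).\end{aligned}$$
Then put $x_{k+1}=x_k+d_{k,l_k}$.

Define
$$B(x)=\tfrac1{2\alpha}(\alpha I+H(x))(\alpha I+S(x)),\qquad C(x)=\tfrac1{2\alpha}(\alpha I-H(x))(\alpha I-S(x)),$$
$$T(x)=B(x)^{-1}C(x),\qquad Y(x)=C(x)B(x)^{-1}.$$
Then $F'(x)=B(x)-C(x)$, and eliminating the half step gives
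$$B(x_k)d_{k,l+1}=C(x_k)d_{k,l}-F(x_k),\qquad F(x_k)+F'(x_k)d_{k,l}=Y(x_k)^lF(x_k). \tag{3}$$
Thus $T(x_k)$ propagates the errors of (2), and $Y(x_k)$ propagates its residuals. Write $\|\cdot\|$ for the Euclidean norm. The least number of steps that meets the relative residual tolerance $\eta$ for every right-hand side is
$$l_*(\eta;x)=\min\{l\ge1:\ \|Y(x)^l\|\le\eta\}.$$

The model problem is
$$-\Delta u+q_1u_x+q_2u_y+\psi(u)=f$$
on the unit square, with Dirichlet conditions. Let $N\ge2$, $h=1/(N+1)$, $r_i=q_ih/2$ and $\Omega=\{1,\dots,N\}^2$. Vectors are real functions on $\Omega$, extended by zero to $\mathbb Z^2$. With the coordinate vectors $\varepsilon_1,\varepsilon_2$, put $(E_iu)(p)=u(p+\varepsilon_i)$ for $p\in\Omega$. Centered differences give
$$F(x)=Mx+h^2\psi(x)-b,\qquad M=H+S, \tag{4}$$
$$H=\sum_{i=1}^2(2I-E_i-E_i^T),\qquad S=\sum_{i=1}^2r_i(E_i-E_i^T),$$
where $\psi$ acts componentwise. Hence $S(x)=S$ and $H(x)=H+V(x)$, where $V(x)=h^2\operatorname{diag}\psi'(x)$. The letters $B,C,T,Y$ without an argument refer to $V=0$.

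Let $\nabla_iu(p)=u(p+\varepsilon_i)-u(p)$ for $p\in\mathbb Z^2$. We shall use the elementary relations
$$|u|_H^2:=\langle u,Hu\rangle=\langle u,Mu\rangle=\sum_i\|\nabla_iu\|^2,\qquad \|H\|\le8,\qquad \|Hu\|+\|Su\|\le K|u|_H, \tag{5}$$
where $K$ depends only on $r_1,r_2$.

## 3. Cutoff theorem and convergence for arbitrary inner step counts

**Assumption 3.1.**

(A1) The numbers $\alpha,r_1,r_2$ are positive and independent of $N$.

(A2) The function $\psi\in C^1(\mathbb R)$ is independent of $N$, and $|\psi'(u)|\le K_\psi(1+|u|^{m-1})$ for some $1\le m<4$.

This assumption is in force throughout the section. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $N$ or on the numbers of steps. Put
$$r=\max\{r_1,r_2\},\qquad v=\frac4\alpha(r_1,r_2),\qquad s_N(l)=\frac{4rl/\alpha-N}{\sqrt{N/r}}.$$
Let $\nu=1$ if $r_1\ne r_2$, and $\nu=2$ if $r_1=r_2$. For $l\geq1$, define the matrix
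$$W_l(p,p')=\frac{\alpha}{8\pi l}\exp\Big(-\frac{\alpha|p-p'-lv|^2}{8l}\Big),\qquad p,p'\in\Omega .$$
Finally, let $\varphi(u)=(2\pi)^{-1/2}e^{-u^2/2}$, and let $\Psi(s)$ be the norm on $L^2(0,\infty)$ of the Hankel operator
$$(\mathcal H_sf)(u)=\int_0^\infty\varphi(u+u'+s)f(u')\,du'.$$

We also need the operators on $\ell^2(\mathbb Z^2)$ that are built in the same way from the untruncated shifts. They carry the subscript $\infty$. The operator $T_\infty$ is a convolution with symbol
$$g(\xi)=\frac{\alpha-\sum_j(2-2\cos\xi_j)}{\alpha+\sum_j(2-2\cos\xi_j)}\cdot\frac{\alpha-2\mathrm i\sum_jr_j\sin\xi_j}{\alpha+2\mathrm i\sum_jr_j\sin\xi_j}.$$
On $[-\pi,\pi]^2$ we have $|g(\xi)|<1$ for $\xi\neq0$. Together with Taylor expansion at zero, this gives
$$|g(\xi)|\le e^{-c|\xi|^2},\qquad |g(\xi)-g_0(\xi)|\le K|\xi|^3,\qquad g_0(\xi):=e^{-\mathrm iv\cdot\xi-2|\xi|^2/\alpha}. \tag{6}$$

For $t\in\mathbb R^2$, let $P_t$ be multiplication by $e^{-t\cdot p}$, and write $X_t=P_tXP_t^{-1}$.

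**Lemma 3.2.** *There is $t_0>0$, independent of $N$, such that for $|t|\le t_0$ and $l\ge0$,*
$$\|B_t^{-1}\|\le K,\qquad \|T_t^l\|\le K\exp\big(-l\,v\cdot t+Kl|t|^2\big).$$
*The second estimate also holds for $T_\infty$.*

*Proof.* Conjugation replaces $E_i$ by $e^{t_i}E_i$ and $E_i^T$ by $e^{-t_i}E_i^T$. For $|t|\le1$, therefore, $\|H_t-H\|+\|S_t-S\|\le K|t|$. Since $\langle u,(E_i+E_i^T)u\rangle=2\|u\|^2-\|\nabla_iu\|^2$, we also have
$$\begin{aligned}\langle u,H_tu\rangle&\ge|u|_H^2-K|t|^2\|u\|^2,\\ \langle u,S_tu\rangle&=\sum_ir_i\sinh t_i\,\big(2\|u\|^2-\|\nabla_iu\|^2\big)\ge\Big(\frac\alpha2\,v\cdot t-K|t|^2\Big)\|u\|^2-K|t|\,|u|_H^2 .\end{aligned} \tag{7}$$
If $t_0$ is small, the inverses of $\alpha I\pm S_t$ and $\alpha I+H_t$ have norm at most $2/\alpha$. This proves the first estimate.

Let $G=(\alpha I+S)T(\alpha I+S)^{-1}$. Given $z$, define $w$ and $f$ by
$$z=(\alpha I+S_t)w,\qquad(\alpha I-S_t)w=(\alpha I+H_t)f.$$
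Then $G_tz=(\alpha I-H_t)f$ and $\|w\|+\|f\|\le K\|z\|$. Expanding the squares gives
$$\|z\|^2-\|G_tz\|^2=4\alpha\langle w,S_tw\rangle+4\alpha\langle f,H_tf\rangle. \tag{8}$$
The two half steps are linked by the identity
$$(\alpha I-S_t)(w-f)=(H_t+S_t)f.$$
By (5), it gives $\|w-f\|\le K(|f|_H+|t|\|z\|)$, and hence
$$|w|_H+\|S_tw\|\le K\big(|f|_H+|t|\,\|z\|\big). \tag{9}$$
Moreover, $\|z\|^2=\alpha^2\|w\|^2+2\alpha\langle w,S_tw\rangle+\|S_tw\|^2$ and $|\langle w,S_tw\rangle|\le K|t|\|w\|^2$. Thus
$$\big|\,\|z\|^2-\alpha^2\|w\|^2\big|\le K\big(|t|\,\|z\|^2+|f|_H^2\big).$$
Insert this estimate, (7) and (9) into (8). The result is
$$\|z\|^2-\|G_tz\|^2\ge\big(2v\cdot t-K|t|^2\big)\|z\|^2+(4\alpha-K|t|)\,|f|_H^2 .$$
The last term is nonnegative when $t_0$ is small. So $\|G_t\|\le\exp(-v\cdot t+K|t|^2)$, and the second estimate follows from $T_t^l=(\alpha I+S_t)^{-1}G_t^l(\alpha I+S_t)$.

On $\mathbb Z^2$, all the operators involved have periodic symbols that are analytic near $\mathbb R^2$. For small $t$, conjugation replaces $\xi$ by $\xi-\mathrm it$ in these symbols. It therefore respects products and inverses, and the same calculation applies. $\square$

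Since $v_1,v_2>0$, we can fix $\tau\in(0,t_0]$ so small that
$$\|T_t^l\|+\|(T^lB^{-1})_t\|+\|(T_\infty^l)_t\|\le Ke^{-cl}\qquad\text{for }t=\tau\varepsilon_1,\ \tau\varepsilon_2. \tag{10}$$
These weights vary over $\Omega$ by a factor of at most $e^{\tau N}$. Using also $t=0$ and $Y=BTB^{-1}$, we obtain
$$\|T^l\|+\|Y^l\|\le K\min\{1,e^{\tau N-cl}\},\qquad\sum_{l\ge0}\big(\|T^l\|+\|Y^l\|\big)\le KN. \tag{11}$$

**Lemma 3.3.** *For all $l\ge0$ and all $u$,*
$$|T^lu|_H+|(T^lB^{-1})^Tu|_H\le K(l+1)^{-1/4}\|u\|.$$

*Proof.* Take $t=0$ in the preceding proof. Then
$$\|z\|^2-\|Gz\|^2=4\alpha|f|_H^2,\qquad z-Gz=2Sw+2Hf.$$
By (5) and (9), there is $a\in(0,1)$, independent of $N$, such that
$$\frac a{1-a}\|z-Gz\|^2\le\|z\|^2-\|Gz\|^2 .$$
Write $G=aI+(1-a)Q$. The identity
$$(1-a)\big(\|z\|^2-\|Qz\|^2\big)=\|z\|^2-\|Gz\|^2-\frac a{1-a}\|z-Gz\|^2$$
shows that $\|Q\|\le1$. Now $G^l=\sum_j\beta_jQ^j$ with $\beta_j=\binom lj(1-a)^ja^{l-j}$. This sequence is unimodal, so
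$$\|G^l(I-G)\|\le\sum_j|\beta_j-\beta_{j-1}|=2\max_j\beta_j\le K(l+1)^{-1/2}.$$
By similarity, $\|T^l(I-T)\|\le K(l+1)^{-1/2}$. Since $I-T=B^{-1}M$, we have
$$MT^l=BT^l(I-T),\qquad M^T(T^lB^{-1})^T=\big(T^l(I-T)\big)^T.$$
The lemma follows from (11) and the inequalities $|y|_H^2\le\|y\|\|My\|$ and $|y|_H^2\le\|y\|\|M^Ty\|$. $\square$

**Lemma 3.4.** *Let $D=N^{1/4}(\ln N)^{3/2}$. Then*
$$\sup_{l\ge0}\|T^l\|_\infty\le KD,\qquad\sum_{l\ge0}\|T^lB^{-1}\|_\infty\le KND.$$

*Proof.* The orthonormal sine eigenvectors of $H$ have entries of modulus at most $2h$. The eigenvalue with index $(j,k)$ is at least $4h^2(j^2+k^2)$. Hence
$$\|u\|_\infty^2\le|u|_H^2\sum_{j,k=1}^N\frac1{j^2+k^2}\le K\ln N\,|u|_H^2.$$
Put $\lambda=\sqrt{l+1}$. By Lemma 3.3, every row of $T^l$ has Euclidean norm at most $K\lambda^{-1/2}\sqrt{\ln N}$.

Next apply Lemma 3.2 with $|t|=t_0/\lambda$ and with $t$ opposite in direction to $p-p'-lv$. This gives
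$$|T^l(p,p')|\le K\exp\big(-t_0|p-p'-lv|/\lambda\big).$$
Choose $K_1$ so that (11) yields $\|T^l\|\le Ke^{-cl}$ for $l>K_1N$.

Suppose that $l\le K_1N$. In row $p$, the entries with $|p-p'-lv|\ge(2\lambda/t_0)\ln N$ have absolute sum at most $K\lambda^2/N\le K$. There are at most $K\lambda^2\ln^2N$ other entries. By the Cauchy–Schwarz inequality, their absolute sum is at most $K\lambda^{1/2}(\ln N)^{3/2}\le KD$.

For $l>K_1N$ we have $\|T^l\|_\infty\le N\|T^l\|\le KNe^{-cl}$, and these terms have a bounded sum. Finally, Lemma 3.2 gives $|B^{-1}(p,p')|\le Ke^{-t_0|p-p'|}$, so $\|B^{-1}\|_\infty\le K$. $\square$

**Lemma 3.5.**

(i) *The function $\Psi$ is continuous and strictly decreasing, with limits $\Psi(-\infty)=1$ and $\Psi(+\infty)=0$.*

(ii) *If $N\to\infty$, $l\to\infty$ and $s_N(l)\to s\in[-\infty,+\infty]$, then $\|W_l\|\to\Psi(s)^\nu$.*

*Proof.* (i) In the Hilbert–Schmidt norm, $\mathcal H_s$ depends continuously on $s$ and tends to zero as $s\to+\infty$. Schur's test gives $\Psi\le1$. As $s\to-\infty$, the Rayleigh quotient of the indicator of $(0,|s|)$ tends to one.

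For $\delta>0$, the operator $\mathcal H_{s+2\delta}$ is unitarily equivalent to the compression of $\mathcal H_s$ to $L^2(\delta,\infty)$. This compression is compact and symmetric with a positive kernel, so its norm is the Rayleigh quotient of some nonzero $f\ge0$. If $\Psi(s+2\delta)=\Psi(s)$, then $f$, extended by zero, would be an eigenfunction of $\mathcal H_s$. This is impossible, because $\mathcal H_sf>0$ on $(0,\delta)$.

(ii) Put $\mu=\sqrt{4l/\alpha}$ and $\zeta_i=(lv_i-N)/\mu$. The matrix $W_l$ is the Kronecker product of two $N\times N$ matrices $W^{(i)}$ with entries $\mu^{-1}\varphi((j-k-lv_i)/\mu)$. Reversing the order of the rows preserves the norm and produces the entries
$$\mu^{-1}\varphi\Big(\frac{j+k-1}\mu+\zeta_i\Big),\qquad1\le j,k\le N. \tag{12}$$
All row and column sums are at most $1+1/\mu$, so $\|W^{(i)}\|\le1+1/\mu$. We distinguish three cases.

- If $\zeta_i\to+\infty$, these sums are at most $\int_{\zeta_i}^\infty\varphi$. Hence $\|W^{(i)}\|\to0$.
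- If $\zeta_i\to\zeta\in\mathbb R$, then $N/\mu\to\infty$. Regard (12) as an integral operator on $(0,N/\mu)$ whose kernel is constant on squares of side $1/\mu$. By dominated convergence, it tends to $\mathcal H_\zeta$ in the Hilbert–Schmidt norm. Hence $\|W^{(i)}\|\to\Psi(\zeta)$.
- If $\zeta_i\to-\infty$, let $J=\lfloor N-lv_i\rfloor$, so that $J/\mu\to\infty$. The Rayleigh quotient of (12) at the indicator of $\{1,\dots,J\}$ is
$$\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)\mu^{-1}\varphi\Big(\frac{k+J+lv_i-N}{\mu}\Big),$$
which tends to one. Hence $\|W^{(i)}\|\to1$.

If $r_i=r$, then $\zeta_i=s_N(l)\big(1+s_N(l)/\sqrt{Nr}\big)^{-1/2}\to s$. If $r_i<r$ and $s<+\infty$, then $\zeta_i\to-\infty$. If $s=+\infty$, one factor tends to zero and the other is bounded. Multiplying the two norms proves (ii). $\square$

The first theorem describes the powers of the iteration matrices, uniformly in the size of the grid.

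**Theorem 3.6.** *Under (A1), for all $N\ge2$ and $l\ge1$,*
$$\|T^l-W_l\|+\|Y^l-W_l\|\le Kl^{-1/4}.$$

*Proof.* Let $x$ be a unit vector on $\Omega$, let $u_j=T_\infty^jx$, and let $\Pi$ denote restriction to $\Omega$.

*Step 1: the infinite grid.* On $[-\pi,\pi]^2$, (6) gives
$$|g^l-g_0^l|\le Kl|\xi|^3e^{-c(l-1)|\xi|^2}\le Kl^{-1/2}.$$
By Poisson summation, convolution on $\mathbb Z^2$ with the Gaussian that defines $W_l$ has the symbol $\sum_{k\in\mathbb Z^2}g_0(\xi+2\pi k)^l$. The terms with $k\ne0$ contribute at most $Ke^{-cl}$. Therefore
$$\|\Pi u_l-W_lx\|\le Kl^{-1/2}. \tag{13}$$
Also by (6), $\|u_j\|\le1$ and $\|\nabla_iu_j\|\le K(j+1)^{-1/2}$. Telescoping in the direction $\varepsilon_i$ gives, for every grid line $p_i=a$,
$$\sum_{p:\,p_i=a}u_j(p)^2\le2\|u_j\|\|\nabla_iu_j\|\le K(j+1)^{-1/2}. \tag{14}$$

*Step 2: the boundary.* Put $\phi_j=B\Pi u_{j+1}-C\Pi u_j$. Then
$$\Pi u_l-T^lx=\sum_{j=0}^{l-1}T^{l-1-j}B^{-1}\phi_j. \tag{15}$$
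The stencils of $B$ and $C$ have radius two, and $B_\infty u_{j+1}=C_\infty u_j$. Hence $\phi_j(p)=0$ if $3\le p_1,p_2\le N-2$. At the other points,
$$|\phi_j(p)|\le K\sum_{|p'-p|\le2}\big(|u_j(p')|+|u_{j+1}(p')|\big).$$
Split $\phi_j$ into four pieces with disjoint supports. For $i=1,2$, there is an inflow piece supported in $\{p_i\le2\}$ and an outflow piece supported in $\{p_i\ge N-1\}$. In both cases let $t=\tau\varepsilon_i$.

Let $\phi$ be an outflow piece. By (14), $\|\phi\|\le K(j+1)^{-1/4}$. By (10), for $k\geq0$,
$$\|T^kB^{-1}\phi\|\le e^{\tau N}\|P_tT^kB^{-1}\phi\|\le Ke^{-ck}e^{\tau N}\|P_t\phi\|\le Ke^{-ck}\|\phi\|.$$

Let $\phi$ be an inflow piece. By (10), the norm of $u_j$ on $\{p_i\le4\}$ is at most
$$e^{4\tau}\|P_tu_j\|\le Ke^{-cj}\|P_tx\|\le Ke^{-cj}.$$
So $\|\phi\|\le Ke^{-cj}$. Every vector $y$ on $\Omega$ vanishes on the line $p_i=0$, so its norm on $\{p_i\le2\}$ is at most $K|y|_H$. Apply this to $y=(T^kB^{-1})^Tu$. Lemma 3.3 and duality give
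$$\|T^kB^{-1}\phi\|\le K(k+1)^{-1/4}\|\phi\|.$$

Consequently, the norm of (15) is at most
$$K\sum_{j=0}^{l-1}\Big((j+1)^{-1/4}e^{-c(l-j)}+e^{-cj}(l-j)^{-1/4}\Big)\le Kl^{-1/4}.$$
With (13), this proves the estimate for $T^l$.

*Step 3: residuals.* Let $Z=2B/\alpha-I=M/\alpha+HS/\alpha^2$. By (5), $\|Zy\|+\|Z^Ty\|\le K|y|_H$. From $Y^l=BT^lB^{-1}$ we get
$$Y^l-T^l=\frac\alpha2\big(ZT^lB^{-1}-T^lB^{-1}Z\big).$$
By Lemma 3.3, both terms have norm at most $Kl^{-1/4}$. $\square$

We can now determine $l_*$.

**Theorem 3.7.** *Let Assumption 3.1 hold. As $N\to\infty$, uniformly for real $x$ with $\|x\|_\infty\le N^{1/3}$,*
$$\sup_{l\ge\sqrt N}\Big|\,\|Y(x)^l\|-\Psi(s_N(l))^\nu\Big|\to0. \tag{16}$$
*For each fixed $\eta\in(0,1)$, with the same uniformity,*
$$l_*(\eta;x)=\frac\alpha{4r}\Big(N+s_\eta\sqrt{N/r}\Big)+o(\sqrt N),\qquad s_\eta=\Psi^{-1}(\eta^{1/\nu}). \tag{17}$$
*Both statements remain true with $T(x)$ in place of $Y(x)$.*

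*Proof.* By (A2), $N\|V(x)\|\le KN^{(m-4)/3}\to0$. In particular, $\|Y(x)-Y\|\le K\|V(x)\|$ for large $N$. We have
$$Y(x)^l-Y^l=\sum_{j=0}^{l-1}Y^{l-1-j}\big(Y(x)-Y\big)Y(x)^j .$$
By (11) and induction on $l$, the powers $Y(x)^l$ are uniformly bounded for large $N$. The same identity then gives
$$\sup_l\|Y(x)^l-Y^l\|\le KN\|V(x)\|\to0.$$
By Theorem 3.6, $\|Y(x)^l\|-\|W_l\|\to0$ uniformly for $l\ge\sqrt N$. Every sequence of values $s_N(l)$ has a subsequence that converges in $[-\infty,+\infty]$. Lemma 3.5 therefore proves (16).

Suppose that $\|Y(x)^l\|\le\eta$ for some $l<\sqrt N$. The same inequality then holds for a multiple of $l$ in $[\sqrt N,2\sqrt N]$. For large $N$ this contradicts (16), since $\Psi(s_N(\cdot))\to1$ uniformly on that interval. Now (17) follows from (16), because $\Psi$ is continuous and strictly decreasing. The proof for $T(x)$ is identical. $\square$

The delay $\alpha N/(4r)$ need not be paid at each outer step. The last theorem shows that only the total number of inner steps,
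$$L_k=l_0+\dots+l_{k-1},\qquad L_0=0,$$
matters in the limit.

**Theorem 3.8.** *Let Assumption 3.1 hold and let $R>0$. There is $N_0$ such that the following is true for $N\ge N_0$. Suppose that (4) has a real zero $x_*$ with $\|x_*\|_\infty\le R$, and that $x_0$ is real with $\|x_0-x_*\|_\infty\le R$. Then, for every sequence of positive integers $\{l_k\}$, the Newton-HSS iterates are well defined, satisfy $\|x_k\|_\infty\le N^{1/3}$ and converge to $x_*$. Moreover,*
$$\|x_k-x_*-W_{L_k}(x_0-x_*)\|\le K\big(L_k^{-1/4}+N^{-1/4}\big)\|x_0-x_*\|,\qquad k\ge1. \tag{18}$$
*In particular, suppose that $k$ and $\{l_k\}$ are prescribed for each $N$ so that $L_k\to\infty$ and $s_N(L_k)\to s\in[-\infty,+\infty]$. Then*
$$\sup_{0<\|x_0-x_*\|_\infty\le R}\frac{\|x_k-x_*\|}{\|x_0-x_*\|}\to\Psi(s)^\nu . \tag{19}$$

*Proof.* Number the inner steps consecutively. For $j=L_k+l$ with $0\le l\le l_k$, put $y_j=x_k+d_{k,l}-x_*$. In particular, $y_{L_k}=x_k-x_*$. Let
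$$V_k=V(x_k),\qquad\bar V_k=\int_0^1V\big(x_*+u(x_k-x_*)\big)\,du,$$
so that $F(x_k)=(M+\bar V_k)y_{L_k}$. For $L_k\le j<L_{k+1}$, (3) becomes
$$B(x_k)y_{j+1}=C(x_k)y_j+(V_k-\bar V_k)y_{L_k}.$$
Equivalently, $By_{j+1}=Cy_j+\chi_j$, where
$$\chi_j=(V_k-\bar V_k)y_{L_k}-\frac1{2\alpha}V_k\big((\alpha I+S)y_{j+1}+(\alpha I-S)y_j\big). \tag{20}$$
Hence, as long as the iterates exist,
$$y_j=T^jy_0+\sum_{i=0}^{j-1}T^{j-1-i}B^{-1}\chi_i. \tag{21}$$

By Lemma 3.4, $\|T^jy_0\|_\infty\le K_0D$ for all $j$ and some constant $K_0$. We prove by induction that
$$A_J:=\max_{j\le J}\|y_j\|_\infty\le2K_0D.$$
This holds for $J=0$. Suppose that it holds for $J$. By (A2), whenever $L_k\le J$,
$$\|V_k\|,\ \|\bar V_k\|\le\omega:=K_2h^2D^{m-1},$$
with $K_2$ independent of $J$ and $N$. These matrices are diagonal, so the bound holds in both norms. For large $N$ we have $\omega<\alpha$, and $y_{J+1}$ is defined. By (20), (21) and Lemma 3.4,
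$$A_{J+1}\le K_0D+KND\omega\,A_{J+1}.$$
Since $m<4$, we have $ND\omega\le K_2D^m/N\to0$. Thus the coefficient of $A_{J+1}$ on the right is at most $1/2$ for large $N$, which completes the induction. In particular, $\|x_k\|_\infty\le R+2K_0D\le N^{1/3}$ for large $N$.

Now take Euclidean norms in (21). By (11) and (20),
$$\|y_j-T^jy_0\|\le KN\omega\max_{i\le j}\|y_i\|,\qquad N\omega=o(1/D).$$
For large $N$, this gives first $\sup_j\|y_j\|\le K\|y_0\|$ and then
$$\|y_j-T^jy_0\|\le N^{-1/4}\|y_0\|.$$
Theorem 3.6 now proves (18). Every direction of $x_0-x_*$ is admissible, so (19) follows from (18) and Lemma 3.5.

It remains to prove convergence for fixed $N\geq N_0$. Let $\lambda=\limsup_j\|y_j\|$, which is finite. The index $L_k$ in (20) tends to infinity with $j$, so $\limsup_j\|\chi_j\|\le K\omega\lambda$. By (11) and (21), $\lambda\le KN\omega\lambda$. Since $KN\omega<1$ for large $N$, we conclude that $\lambda=0$. $\square$

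**Remark 1.** These theorems do not assume $\theta=\|T(x_0)\|<1$, and a criterion based on $\theta^l$ cannot give (17). Indeed, $T(x_0)$ is the product of
$$(\alpha I+S)^{-1}(\alpha I-H(x_0))(\alpha I+H(x_0))^{-1}(\alpha I+S)$$
and the orthogonal matrix $(\alpha I+S)^{-1}(\alpha I-S)$. Hence $\theta\ge\sigma(\alpha)$. If $\|x_0\|_\infty$ is bounded, then $H(x_0)$ has an eigenvalue of size $O(h^2)$, so $\sigma(\alpha)\ge1-Kh^2$. Thus $\theta^l\le\eta$ requires $l\ge cN^2\ln(1/\eta)$.

**Remark 2.** The function $\psi$ does not appear in (17) or (19). It enters (4) with the factor $h^2$, whereas the error is carried out of the grid in $O(1/h)$ steps. The restriction $m<4$ comes from Lemma 3.4, and we do not claim that it is necessary.

## 4. Application

The test equation of [14] is (4) with $\psi(u)=u^3$ and $b=0$, so that $x_*=0$. The initial guesses there are constant vectors, and the shift is $\alpha=q_1h/2=r$. For constant initial guesses, the limiting error curve can be written down.

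**Corollary 1.** *Let (A1) hold, $\psi(u)=u^3$ and $b=0$. Let $x_0=a(1,\dots,1)^T$ with a fixed real $a\ne0$. For large $N$, the Newton-HSS method converges to zero for every sequence of positive integers $\{l_k\}$. If $N\to\infty$ and $4L_k/(\alpha N)\to\gamma\in(0,\infty)$, then*
$$\frac{\|x_k\|}{\|x_0\|}\to\sqrt{(1-r_1\gamma)_+\,(1-r_2\gamma)_+},$$
*where $u_+=\max\{u,0\}$.*

*Proof.* Theorem 3.8 gives convergence. By (18), the ratio differs by $o(1)$ from $\prod_i\big(N^{-1/2}\|W^{(i)}\mathbf 1\|\big)$, where the $W^{(i)}$ are the factors of $W_{L_k}$ and $\mathbf 1\in\mathbb R^N$ is the vector of ones. The $j$-th entry of $W^{(i)}\mathbf 1$ is the sum over $\{1,\dots,N\}$ of a Gaussian density with center $j-L_kv_i$ and width of order $\sqrt N$. These entries are bounded, and $L_kv_i/N\to r_i\gamma$. If $j/N\to u\in(0,1)$, the entry tends to one for $u>r_i\gamma$ and to zero for $u<r_i\gamma$. By dominated convergence, $N^{-1}\|W^{(i)}\mathbf 1\|^2\to(1-r_i\gamma)_+$. $\square$

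The limit first vanishes at $\gamma=1/r$, which corresponds to $\alpha N/(4r)$ inner steps. So the worst-case delay is already attained by the constant initial guesses.

**Example 4.1.** Take the parameters of [14]: $q_1=q$, $q_2=1/h$, $\alpha=r=qh/2$ and $\eta=0.1$. Here $\nu=1$. The test function $e^{-\beta u}$ with $\beta>0$ and the Hilbert–Schmidt norm give
$$2\beta\int_0^\infty ue^{-\beta u}\varphi(u+s)\,du\le\Psi(s)\le\Big(\int_0^\infty u\,\varphi(u+s)^2du\Big)^{1/2}.$$
With $\beta=1.65$, these bounds yield $\Psi(0.85)>0.104$ and $\Psi(0.9)<0.099$. Hence $0.85<s_{0.1}<0.9$. Table 1 compares the two explicit terms of (17), rounded up, with the thresholds listed in [14, Tables 1–6] for $x_0=(1,\dots,1)^T$.

**Table 1.** Numbers of inner steps for $\eta=0.1$

| $q$ | $N$ | $l_*$ in [14] | $\lceil(N+s_{0.1}\sqrt{N/r})/4\rceil$ |
|---|---|---|---|
| 600 | 30 | 4925 | 8 |
| 600 | 40 | 5242 | 11 |
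| 600 | 50 | 2886 | 14 |
| 800 | 30 | 6591 | 8 |
| 800 | 40 | 3983 | 11 |
| 800 | 50 | 23235 | 14 |

The last column evaluates an asymptotic formula. It is neither a measured count nor a certified bound for these small grids, because the remainder in (17) has not been quantified.

## 5. Conclusion

For the model problem (4), with a fixed shift, fixed positive mesh Reynolds numbers and growth exponent $m<4$, the HSS iteration transports the error with velocity $4(r_1,r_2)/\alpha$ and spreads it like a Gaussian. The worst-case number of inner steps is $\alpha N/(4r)$ to leading order. A fixed tolerance affects only the term of order $\sqrt N$, which we have determined. On fine grids and for bounded data, the Newton-HSS method converges however its inner steps are distributed, and the same law governs their total number. Variable convection, and shifts or mesh Reynolds numbers that vary with $N$, are not covered here.
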